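# The Minimax Error Exponent of Set Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes risk of classifying a set of $m$ observations is exponentially small in $m$. We determine how much of its exponent can be learned from $N$ labelled sets per class. For two normal populations with a sparse quadratic log-likelihood ratio and weak signal per observation, we find the minimax error exponent with its exact constant. The formula holds for every $N\ge1$ and needs no condition on the covariance spectra. It has two phases and a sharp threshold. When variable selection is cheap, one labelled set per class gives two thirds of the Bayes exponent. For fixed $N$, plug-in versions of the Bayes rule cannot reach the threshold. The upper bound rests on a distribution-free inequality: a linear program turns any randomization two-sample p-value into a set classifier whose error is at most the expected $(2N+1)$th root of that p-value. We also show that, in every model symmetric in the two classes, the set size needed for classification agrees to first order with that needed for two-sample testing at a level $\alpha$ with $\alpha^{1/N}\to0$.

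## 1. Introduction

Many classification tasks attach one label to a group of measurements. A tissue sample is judged from all of its nuclei, and a face from several images. This problem is called set classification (Ning and Karypis, 2009; Jung and Qiao, 2014). Labelled sets are often few, while each may contain many observations.

Ren, Jung and Qiao (2022) gave the problem a theoretical framework. For normal populations, they showed that the Bayes risk decays exponentially in the set size $m$. They proposed the CLIPS classifier for sparse discriminant functions and bounded its excess risk. Their bound is additive, so it is uninformative about the exponent once the Bayes risk falls below the estimation error. It also requires bounded spectra, bounded $\ell_1$ norms of the precision matrices, and at least of order $\log p$ labelled sets. This leaves open how much of the exponential gain is available to a classifier that must be trained.

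We answer this question in the regime where one observation says little and a set says much. Let $B$ be the Bayes exponent, and let $K=s\log(p^2/s)$ be the cost of locating the $s$ nonzero discriminant coefficients. With $N$ sets per class, the minimax risk is $\exp\{-E_N(B,K)+o(B)\}$, where

$$
E_N(B,K)=\begin{cases}\dfrac{2NB-K}{2N+1}, & K\le \dfrac{N(2N+1)}{N+1}B,\\[3mm]
\left(\sqrt{\dfrac{4N(N+1)}{2N+1}B}-\sqrt K\right)_+^2, &\text{otherwise.}\end{cases}\tag{1.1}
$$

The classifier attaining (1.1) does not estimate the Bayes rule. It merges the test set with each class in turn and uses the evidence that the two resulting samples differ.

Classification of a sample from training samples goes back to Ziv (1988) and Gutman (1989), whose exponents concern a fixed finite alphabet. For large alphabets, Huang and Meyn (2012) found the exponent up to a constant factor. Under the name likelihood-free hypothesis testing, Gerber and Polyanskiy (2024), Gerber, Han and Polyanskiy (2023) and Kumar, Pote and Scarlett (2026) obtained sample complexities for several models, up to constant or logarithmic factors. The first of these papers also shows an equivalence with two-sample testing, up to constants, when the test sample is at least as large as the training sample.

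For a single test observation, sharp sparse classification boundaries were found by Ingster, Pouet and Tsybakov (2009) and Fan, Jin and Yao (2013). Quadratic discriminant analysis is treated by Cai and Zhang (2021) and Wang, Wu and Yao (2021). Mukherjee and Sen (2020) studied minimax exponents of sparse detection. To our knowledge, no exact minimax exponent was known for high-dimensional set classification.

Section 2 states the main theorem. Section 3 constructs the classifier, and Section 4 gives its finite-sample properties and the consequences for arbitrary models. Proofs are in the supplementary sections.

## 2. Set Classification

We observe $N$ sets of size $m$ from each of two distributions $P_1$ and $P_2$, and write $n=Nm$. The test set consists of $m$ observations from $P_y$, with $y\in\{1,2\}$ unknown. All observations are independent. Let $R_y(\phi)$ be the probability that a classifier $\phi$ errs when the label is $y$. It is taken over the training data, the test set and any randomization. Put $R(\phi)=\max_yR_y(\phi)$, and

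$$q=\frac N{2N+1},\qquad \gamma_N=\frac1{2N+1}.$$

### 2.1 Sparse Normal Pairs and the Bayes Risk

For nondegenerate $P_y=\mathcal N(\mu_y,\Sigma_y)$ on $\mathbb R^p$, $p\ge3$, the log-likelihood ratio is

$$f(x)=\log\frac{dP_1}{dP_2}(x)=\beta_0+\beta^Tx+x^T\nabla x/2,$$

where $\beta=\Sigma_1^{-1}\mu_1-\Sigma_2^{-1}\mu_2$ and $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$. There are $d=p(p+3)/2\le p^2$ monomials of degree one or two. Let $\mathcal G(s,b)$ be the family of pairs for which $f$ involves at most $s$ of these monomials and

$$-\log\int\sqrt{dP_1\,dP_2}\ \ge\ b .$$

Nothing else is assumed about the means or covariances. For bounded spectra, the left side is of the same order as the separation $\|\nabla\|_F^2+\|\mu_1-\mu_2\|^2$ used by Ren, Jung and Qiao (2022).

Put $B=mb$. The likelihood ratio rule has risk at most $e^{-B}$ on $\mathcal G(s,b)$. A shift in one mean shows that this exponent is attained as $B\to\infty$.

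### 2.2 Minimax Risk

Let $R^*=\inf_\phi\sup_{\mathcal G(s,b)}R(\phi)$. Define

$$K=s\log\frac{p^2}{s},\qquad \Lambda=\frac{4N(N+1)}{2N+1}B,\qquad E_N(B,K)=\max_{0\le\gamma\le\gamma_N}\gamma\Big(\frac{\Lambda}{1+\gamma}-K\Big).\tag{2.1}$$

Evaluating the maximum gives (1.1). We consider sequences of problems under the following conditions.

**Condition 1.** $b\to0$ and $B=mb\to\infty$.

**Condition 2.** $s\to\infty$ and $s/p^2\to0$.

**Theorem 1.** *Suppose Conditions 1 and 2 hold. For any sequence of integers $N\ge1$, bounded or not,*
$$-\log R^*=E_N(B,K)+o(B).$$

Thus a positive fraction of the Bayes exponent is attainable exactly when $K/\Lambda$ stays bounded away from one from below. The whole exponent is attainable exactly when $N\to\infty$ and $K=o(NB)$. If $K=o(NB)$, the attainable fraction is $2N/(2N+1)$.

**Remark 1.** The least favourable pairs have covariance eigenvalues $1+o(1)$, so assuming bounded spectra would not improve the exponent. The two phases of (1.1) resemble the reliability function of orthogonal signals in white noise (Gallager, 1968).

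The quantity $\Lambda$ is the information for comparing $N+1$ sets with $N$ sets, whereas the training sets alone carry $2NB$. The next result shows that the difference matters. Call a classifier *plug-in* if it chooses Class 1 exactly when $\sum_{j=1}^m g(X_j^\dagger)>0$. Here the $X_j^\dagger$ are the test observations, and $g$ is any quadratic polynomial computed from the training data. CLIPS is of this form.

**Proposition 1.** *Suppose Conditions 1 and 2 hold, $N$ is fixed, and $\liminf K/(2NB)>1$. Then every sequence of plug-in classifiers has worst-case risk at least $e^{-o(B)}$ on $\mathcal G(s,b)$.*

For example, let $N=1$ and let $K/B$ tend to a limit in $(2,8/3)$. Then every plug-in rule has exponent $o(B)$, while the minimax exponent is a positive multiple of $B$.

## 3. Methodologies

### 3.1 From a p-Value to a Classifier via Linear Programming

Here $P_1$ and $P_2$ are arbitrary distributions on any measurable space. Under *Poisson sampling with rate $\lambda$*, the two training samples and the test set have independent Poisson sizes with means $N\lambda$, $N\lambda$ and $\lambda$. Sets of fixed size are brought to this form by discarding a few observations.

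Pool all observations in random order as $x=(x_1,\dots,x_\ell)$. Let $S_1$ and $S_2$ index the two training samples. Let $\omega$ be the law of a random pair $(S,T)$ of disjoint subsets of $\{1,\dots,\ell\}$, in which each index independently belongs to $S$, to $T$, or to neither, with probabilities $q$, $q$ and $1-2q$.

A *p-value* is a measurable function $\mathfrak p_x(S)\in[0,1]$ such that

$$\omega\{\mathfrak p_x(S)\le u\}\le u\qquad\text{for all }x\text{ and all }u\ge0 .$$

Every permutation p-value comparing the observations inside and outside $S$ qualifies. Given $x$, consider the linear constraints

$$w(S,T)\ge0,\qquad w(S,T)+w(T,S)=1,\qquad \sum_T\omega(T\mid S)\,w(S,T)\le(1-q)\,\mathfrak p_x(S)^{\gamma_N}.\tag{3.1}$$

Theorem 2 shows that they are always feasible. Take the feasible point of least Euclidean norm, which is measurable in $x$. The classifier $\phi_{\mathfrak p}$ chooses Class 1 with probability $w(S_1,S_2)$.

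A solution of (3.1) is a fractional orientation of the graph joining disjoint sets. Prediction by orienting a graph is due to Haussler, Littlestone and Warmuth (1994), and orientations with degree constraints to Hakimi (1965).

### 3.2 A p-Value for Sparse Normal Pairs

Fix a small $\eta>0$. Set aside $n_0=\lfloor\eta n\rfloor$ pilot observations from each class, and let $|g|_*$ be the average of $|g|$ over them (zero if $n_0=0$). From the remaining data take a Poisson sample with rate $\lambda=(1-2\eta)m$. If a Poisson size exceeds what is available, classify arbitrarily.

For a nonempty set $J$ of monomials, let $\mathcal Q_J$ be the span of $J$ and the constants. For $j\ge0$, let $F_{J,j}$ be an $\eta2^j/\sqrt n$-net, in the seminorm $|\cdot|_*$, of the ball $\{g\in\mathcal Q_J:|g|_*\le2^j/\sqrt n\}$. Greedy selection among polynomials with rational coefficients gives a measurable choice with at most $(3/\eta)^{|J|+1}$ elements.

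Write $[g]$ for $g$ truncated to $[-\eta,\eta]$, and define

$$W_g(S)=\prod_{i\notin S}\{1+q[g](x_i)\}\prod_{i\in S}\{1-(1-q)[g](x_i)\},$$

$$W(S)=\sum_{J}\sum_{j\ge0}\frac{2^{-|J|-j-1}}{\binom d{|J|}\,|F_{J,j}|}\sum_{g\in F_{J,j}}W_g(S).\tag{3.2}$$

Such products and mixtures are standard in testing by betting (Shekhar and Ramdas, 2024; Ramdas, 2026). Each $W_g$ has mean one under $\omega$. By Markov's inequality, $\mathfrak p=\min(1,1/W)$ is a p-value given the pilot data. Denote the resulting classifier by $\tilde\phi_\eta$. It uses neither $s$ nor $b$.

## 4. Theoretical Properties

We begin with the distribution-free bound. When the test label is $y$, the value $\mathfrak p_x(S_{3-y})$ compares $N+1$ sets from $P_y$ with $N$ sets from the other class.

**Theorem 2.** *For every p-value, (3.1) is feasible. Under Poisson sampling, for all $P_1,P_2$ and $y=1,2$,*
$$R_y(\phi_{\mathfrak p})\le\frac{N+1}{2N+1}\ \mathbb E_y\Big\{\mathfrak p_x(S_{3-y})^{1/(2N+1)}\Big\}.$$

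Applying this to (3.2) gives a finite-sample bound that adapts to the sparsity and the separation.

**Theorem 3.** *There are universal constants $c_0,C>0$ such that, for $0<\eta\le c_0$, $0<b\le c_0\eta^3$ and $1\le s\le d$,*
$$\sup_{\mathcal G(s,b)}R(\tilde\phi_\eta)\le C\exp\Big\{-E_N(B,K)+C\eta B+\frac{Cs\log(1/\eta)}N\Big\}.$$

**Remark 2.** For each $N$, the power $1/(2N+1)$ in Theorem 2 is the largest possible. With a larger power, the proof of Theorem 3 would contradict Theorem 1 when $K=o(B)$.

The route through two-sample testing loses nothing at first order in other models either. Consider a sequence of families $\mathcal P$ of pairs $(P_1,P_2)$, each closed under exchanging the two classes.

Call $\mathcal P$ *classifiable at size $m$* if $\inf_\phi\sup_{\mathcal P}R(\phi)\to0$. Call it *detectable at size $m$* if there are two-sample tests, using $(N+1)m$ observations from $P_1$ and $Nm$ from $P_2$, with two properties. Their power tends to one uniformly on $\mathcal P$, and their level $\alpha$ over all distributions $P_1=P_2$ satisfies $\alpha^{1/N}\to0$.

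**Theorem 4.** *Let $m\to\infty$, let $N\ge1$ be arbitrary, and fix $\eta>0$. If $\mathcal P$ is either classifiable or detectable at size $m$, then it is both at size $\lceil(1+\eta)m\rceil$.*

**Remark 3.** These results concern statistical limits. The program (3.1) has exponential size, and we do not know whether (1.1) is attainable in polynomial time. Unequal class sizes and dependence within sets are not covered.

# Supplementary Material

## S1. Proofs of Main Results

Below, $c$ and $C$ are positive universal constants that may change between lines, and $\Gamma$ is the standard normal law of the relevant dimension. From (2.1),
$$2NB\le\Lambda\le3NB,\qquad \gamma_N\Lambda\le B.$$
Moreover, $E_N(B,\cdot)$ is $\gamma_N$-Lipschitz, is at most $B$, and vanishes on $[\Lambda,\infty)$.

### Proof of Theorem 1

*Upper bound on the risk.* There is nothing to prove if $K\ge\Lambda$. Otherwise $s/N\le3B/\log(p^2/s)=o(B)$, and we apply Theorem 3 with $\eta\to0$ sufficiently slowly.

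*Lower bound on the risk.* Let $\mathbb P_y$ be the law of all the data under label $y$, averaged over a prior on $\mathcal G(s,b)$ that may depend on $y$. Then $R^*\ge\frac12\int\min(d\mathbb P_1,d\mathbb P_2)$. To prove $-\log R^*\le A+o(B)$, it therefore suffices to find a law $\mathbb M$ under which

$$\log\frac{d\mathbb P_y}{d\mathbb M}\ge-A-o_P(B),\qquad y=1,2.\tag{S1.1}$$

Our priors put part of the signal in the mean of one known coordinate and hide the rest in $\nabla$.

Let $r=\lfloor(p-1)/2\rfloor$, $k_*=\lfloor r^2/s\rfloor$ and $K'=\min\{\Lambda,(s-1)\log k_*\}$. Set
$$t=\lceil K'/\log k_*\rceil,\qquad k=\lfloor e^{K'/t}\rfloor,\qquad H=t\log k.$$
Then $t\le s-1$ and $tk\le r^2$. Since $K'/t\ge\min(K',\frac12\log k_*)$, we have $k\to\infty$. Hence $H\le\Lambda$ and $H\sim\min(K,\Lambda)$, so $E_N(B,H)=E_N(B,K)+o(B)$.

Fix $t$ disjoint blocks of $k$ cells in an $r\times r$ array. Choose one cell uniformly from each block, independently. Let the matrix $\theta$ equal $t^{-1/2}$ at the chosen cells and zero elsewhere, so that $\|\theta\|_F=1$. For small $a$, define

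$$\Theta=\begin{pmatrix}0&\theta\\ \theta^T&0\end{pmatrix},\qquad G_a=\mathcal N\big(0,(I-a\Theta)^{-1}\big).$$

For $(U,V)\in\mathbb R^r\times\mathbb R^r$,

$$\log\frac{dG_a}{d\Gamma}=aU^T\theta V-\psi(a),\qquad \psi(a)=-\tfrac12\log\det(I-a^2\theta\theta^T)=\frac{a^2}2+O(a^4).$$

The power series of $\psi$ gives $\psi''\ge1$. Therefore
$$-\log\int\sqrt{dG_a\,dG_{a'}}=\frac{\psi(a)+\psi(a')}2-\psi\Big(\frac{a+a'}2\Big)\ge\frac{(a-a')^2}8.$$

Given $\Delta,\varepsilon\ge0$ with $\Delta^2+\varepsilon^2=8b$, put $Q_z=\mathcal N(z\Delta,1)\otimes G_{z\varepsilon}$, with any leftover coordinate standard normal. Then $(Q_z,Q_{z-1})\in\mathcal G(s,b)$ for $0\le z\le1$. We call the coordinates $(U,V)$ hidden. The following lemma describes them.

**Lemma 1.** *Given $\theta$, let $Z_i\sim\mathcal N(0,I+a_i\Theta+\Xi_i)$ be finitely many independent vectors. Suppose that the $a_i$ are deterministic, $\max_i|a_i|\to0$, and $\|\Xi_i\|_F\le Ca_i^2$, where $\Xi_i$ may depend on $\theta$. Let $\mathbb Q$ be their joint law averaged over $\theta$, and call $v=\frac12\sum_ia_i^2$ their energy.*

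*(i) If $v\le H$, then $\mathrm{KL}(\mathbb Q\|\Gamma)=o(H)$.*

*(ii) If $Z_i\sim G_{a_i}$ and $v\asymp H$, then $\log(d\mathbb Q/d\Gamma)\ge-(\sqrt v-\sqrt H)^2-o_P(H)$ under $\Gamma$.*

By passing to subsequences, we may assume that $N$ is constant or tends to infinity.

*Case 1: $N$ is constant.* Let $v=\min\{\Lambda,(1+\gamma_N)^2H\}$ and $\varepsilon^2=8bv/\Lambda$. Use the pair $(Q_q,Q_{q-1})$ under label 1 and the pair $(Q_{1-q},Q_{-q})$ under label 2. Under either label the hidden coordinates have energy
$$\tfrac12\varepsilon^2\{(n+m)q^2+n(1-q)^2\}=v.$$

Under $\mathbb M$, let all coordinates be independent normal variables with variance one. Their means are zero, except that the first coordinate has mean $\Delta/2$ in training Class 1 and $-\Delta/2$ in training Class 2. For either $y$, the first coordinates contribute a $\mathcal N(-A_0,2A_0)$ variable to (S1.1), where

$$A_0=\tfrac12\Delta^2\{2n(\tfrac12-q)^2+mq^2\}=\frac{mq\Delta^2}4=\frac{\Lambda-v}{2N+2}.$$

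By Lemma 1(ii), (S1.1) holds with $A=A_0+(\sqrt v-\sqrt H)^2$. If $v=(1+\gamma_N)^2H$, this equals $\gamma_N\{\Lambda/(1+\gamma_N)-H\}$. If $v=\Lambda$, it equals $(\sqrt\Lambda-\sqrt H)^2$. In both cases $A=E_N(B,H)$.

*Case 2: $N\to\infty$.* An error of size $o(H)$ is now too large, so we isolate the contribution of one set. Fix $\delta\in(0,1)$, put $\varepsilon^2=8b(1-\delta)H/\Lambda$, and use $(Q_{1/2},Q_{-1/2})$ under both labels. The hidden training data have energy $n\varepsilon^2/4\le(1-\delta)H$. Under $\mathbb M$, let the training data have their true mixture law, and let the test set be standard normal and independent of them.

Take $y=1$; the other label only changes a sign. Append to the training data $L=\lfloor\delta N/2\rfloor$ auxiliary sets, each of $m$ observations from
$$\mathcal N\big(0,\,2(I-\varepsilon\Theta/2)^{-1}-I\big).$$
Each has energy $m\varepsilon^2/2\le2H/N$, so the total energy is at most $H$.

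Let $\nu$ be the conditional law of the first auxiliary set given the training data. Expand the total divergence from $\Gamma$ by the chain rule. By exchangeability and convexity, each auxiliary set contributes at least $\mathbb E\,\mathrm{KL}(\nu\|\Gamma)$. Lemma 1(i) therefore gives

$$\mathbb E\,\mathrm{KL}(\nu\|\Gamma)\le o(H)/L,\tag{S1.2}$$

which is $o(B)$.

The conditional law $\nu'$ of the hidden test coordinates under $\mathbb P_1$ is the law of $(X+Z)/\sqrt2$, where $X\sim\nu$ and $Z\sim\Gamma$ are independent. Replacing $X$ by $Y\sim\Gamma$ in this expression gives $\Gamma$. Convexity thus yields $\mathrm{KL}(\Gamma\|\nu')\le\frac12\mathbb E\|X-Y\|^2$ for every coupling of $X$ and $Y$. The inequality of Talagrand (1996) states that the infimum of the right side is at most $\mathrm{KL}(\nu\|\Gamma)$.

Hence $\mathbb E_{\mathbb M}\{-\log(d\nu'/d\Gamma)\}=o(B)$. The positive part of $\log(d\nu'/d\Gamma)$ has mean at most one, so its negative part is $o_P(B)$.

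The first coordinates of the test set contribute $-m\Delta^2/8+O_P(\sqrt B)$. Thus (S1.1) holds with $A=B\{1-(1-\delta)H/\Lambda\}$. Finally,
$$E_N(B,H)\ge\frac{2NB-H}{2N+1}=B(1-H/\Lambda)+o(B).$$
So $A\le E_N(B,H)+\delta B+o(B)$, and we let $\delta\to0$. ∎

### Proof of Proposition 1

Use the pair $(Q_{1/2},Q_{-1/2})$ above with $\Delta=0$ and $\varepsilon^2=8b$. The training energy is $2NB\le(1-\delta)H$ for some fixed $\delta>0$. Append $L=\lfloor2\delta H/\varepsilon^2\rfloor$ single observations from $\mathcal N(0,I+\varepsilon\Theta)$. As in (S1.2), the conditional law $\nu$ of the first one satisfies $\mathbb E\,\mathrm{KL}(\nu\|\Gamma)=o(\varepsilon^2)$.

Let $\bar\theta$ be the posterior mean of $\theta$ given the training data. The variational formula for the divergence gives

$$\mathrm{KL}(\nu\|\Gamma)\ge\frac\varepsilon2\,\mathbb E_\nu(U^T\bar\theta V)-\log\mathbb E_\Gamma e^{\varepsilon U^T\bar\theta V/2}\ge\frac{\varepsilon^2}4\|\bar\theta\|_F^2 .$$

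Thus $\mathbb E\|\bar\theta\|_F^2\to0$.

A constant score $g$ always errs under one label. Otherwise, scale $g$ to have variance one under $\Gamma$. Its quadratic part is then $x^TDx$ with $D$ symmetric and $\|D\|_F\le1$. Writing $D_{UV}$ for the off-diagonal hidden block,
$$P_1g-P_2g=2\varepsilon\langle D_{UV},\theta\rangle+O(\varepsilon^2).$$
Since $\theta$ has nonnegative entries, $\mathbb E|\langle D_{UV},\theta\rangle|\le\mathbb E\|\bar\theta\|_F\to0$. There is therefore a positive sequence $\zeta\to0$ such that, with probability tending to one, $P_1g\le\zeta\varepsilon$ or $P_2g\ge-\zeta\varepsilon$.

Consider the first case; the second is symmetric. Under $P_1$, the score has variance $1+o(1)$ and a bounded third absolute central moment. Split the test set into $L'=\lceil\zeta^2m\varepsilon^2\rceil=o(B)$ nearly equal groups. Their sizes tend to infinity, and the mean of each group sum is at most twice its standard deviation. By the Berry–Esseen theorem, each sum is eventually negative with probability at least $0.01$. The conditional error probability is thus at least $0.01^{L'}=e^{-o(B)}$. Averaging over the training data, $\theta$ and the label completes the proof. ∎

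### Proof of Theorem 2

We need a hypercontractive inequality in the style of Bonami (1970), for the pair $(S,T)\sim\omega$.

**Lemma 2.** *For nonnegative $F,G$ and $r=1/(1-q)$,*
$$\mathbb E_\omega F(S)G(T)\le\{\mathbb E_\omega F(S)^r\}^{1/r}\{\mathbb E_\omega G(T)^r\}^{1/r}.$$

Fix $x$, write $\gamma=\gamma_N$, and note that $2(1-q)=1+\gamma$. Let $\mathcal A$ be any family of subsets, and put $a=\omega(S\in\mathcal A)$. Lemma 2 gives $\omega(S\in\mathcal A,T\in\mathcal A)\le a^{1+\gamma}$. The p-value property gives

$$\mathbb E_\omega\{1_{\mathcal A}(S)\,\mathfrak p_x(S)^\gamma\}\ge\int_0^1(a-u^{1/\gamma})_+\,du=\frac{a^{1+\gamma}}{1+\gamma}.$$

Apply both bounds to the level sets of a function $h\ge0$ and integrate over the level. This yields

$$\tfrac12\,\mathbb E_\omega\min\{h(S),h(T)\}\le(1-q)\,\mathbb E_\omega\{h(S)\,\mathfrak p_x(S)^\gamma\}.\tag{S1.3}$$

Since $\omega$ is symmetric, the left side is the minimum of $\mathbb E_\omega\{h(S)w(S,T)\}$ over the compact convex set defined by the first two constraints of (3.1). If the third constraint could not be met, a separating hyperplane would give some $h\ge0$ violating (S1.3). Hence (3.1) is feasible.

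Suppose $y=1$. Given $x$ and $S_2$, the indices outside $S_2$ belong to $S_1$ independently with probability $N/(N+1)=q/(1-q)$. This is the marking property of Poisson samples from the common law $P_1$. So $S_1$ has conditional law $\omega(\cdot\mid S_2)$. The conditional error probability is $\sum_T\omega(T\mid S_2)w(S_2,T)$, which (3.1) bounds by $(1-q)\mathfrak p_x(S_2)^\gamma$. Taking expectations proves the claim, and $y=2$ is symmetric. ∎

### Proof of Theorem 3

By symmetry, take $y=1$. We may assume $B\ge1$ and $s\le NB=nb$, since otherwise the bound exceeds one. Each Poisson size exceeds the available data with probability at most $e^{-\eta^2m/2}\le e^{-B}$. It thus suffices to analyse exact Poisson sampling.

Let $\bar P=(P_1+P_2)/2$, and let $\|\cdot\|$ be the norm of $L^2(\bar P)$. Choose $J$ with $|J|=s$ and $f\in\mathcal Q_J$. The next two lemmas control the pilot sample and a single term of (3.2).

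**Lemma 3.** *Every quadratic polynomial $g$ satisfies $\bar Pg^4\le162\|g\|^4$. With probability at least $1-2\cdot21^{s+1}e^{-cn_0}$,*
$$\|g\|/26\le|g|_*\le2\|g\|\qquad\text{for all }g\in\mathcal Q_J.$$

**Lemma 4.** *Let $0\le\gamma\le1$, $\tau=\{8(1-e^{-b})\}^{1/2}$, $a=\tau/(1+\gamma)$ and $h=af/\|f\|$. Under the assumptions of Theorem 3, every fixed $g$ with $\|g-h\|\le104\eta a$ satisfies*
$$\mathbb E_1W_g(S_2)^{-\gamma}\le\exp\Big\{-(1-C\eta)\frac{\gamma\Lambda}{1+\gamma}\Big\}.$$

Since $s\le nb\le c_0\eta^3n$ and $n_0\ge\eta n/2$, the event in Lemma 3 fails with probability at most $2e^{-B}$ when $c_0$ is small. Condition on pilot data in this event, and let $\gamma$ attain the maximum in (2.1).

As $a\sqrt n\ge1$, there is $j\ge0$ with $2a\le2^j/\sqrt n<4a$. Since $|h|_*\le2a$, some $g\in F_{J,j}$ has $|g-h|_*\le4\eta a$, and hence $\|g-h\|\le104\eta a$.

Let $\pi$ be the weight of this term in (3.2). We have $\log\binom ds\le K+s$ and $2^j\le4\sqrt{8NB}$. Using $\log z\le\eta z+\log(1/\eta)$, we obtain

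$$\log(1/\pi)\le K+Cs\log(1/\eta)+\eta NB.$$

Now $\mathfrak p^{\gamma_N}\le\mathfrak p^\gamma\le(\pi W_g)^{-\gamma}$. By Theorem 2 and Lemma 4, the conditional risk is at most

$$\exp\Big\{-\gamma\Big(\frac\Lambda{1+\gamma}-K\Big)+C\eta B+\frac{Cs\log(1/\eta)}N\Big\}.$$

The exceptional events add at most $5e^{-B}\le5e^{-E_N(B,K)}$. ∎

### Proof of Theorem 4

Write $m'=\lceil(1+\eta)m\rceil$. Both properties are preserved when the size increases, so it suffices to derive each from the other.

*Detection implies classification.* At the cost of doubling both errors, we may take the test to be nonrandomized. From sets of size $m'$, draw a Poisson sample with rate $(1+\eta/2)m$. This succeeds with probability tending to one.

For a subset $S$, apply the test to the first $(N+1)m$ observations outside $S$ and the first $Nm$ inside. Accept if there are too few. Let $\alpha_x$ be the $\omega$-probability of rejection given $x$. Put $\mathfrak p_x(S)=\alpha_x$ upon rejection and $\mathfrak p_x(S)=1$ otherwise. This is a p-value.

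Given its size, the pooled sample is i.i.d. from a mixture of $P_1$ and $P_2$. Hence $\mathbb E_y\alpha_x\le\alpha$. Theorem 2, Jensen's inequality and the power of the test give $R_y\le\alpha^{\gamma_N}+o(1)\to0$, uniformly on $\mathcal P$.

*Classification implies detection.* Let the classifier have risk at most $\zeta^2$, where $0<\zeta\to0$. Write $\phi(X,Y,Z)\in[0,1]$ for its probability of choosing Class 1, given training samples $X,Y$ and test set $Z$. We test by classification accuracy, as in Kim et al. (2021), but average over subsamples to make the level small. We use the following case of reverse hypercontractivity.

**Lemma 5** (Mossel, Oleszkiewicz and Sen, 2013). *Let $\xi$ have i.i.d. coordinates. Form $\xi'$ by independently retaining each coordinate with probability $\rho<1$ and resampling it otherwise. For every event $A$,*
$$\mathbb E\log\mathrm{pr}(\xi'\in A\mid\xi)\ge(1-\rho)^{-1}\log\mathrm{pr}(\xi\in A).$$

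Let $\xi_1,\xi_2$ be two such vectors, arbitrarily coupled and resampled independently. Jensen's inequality then gives

$$\mathrm{pr}(\xi_1'\in A_1,\ \xi_2'\in A_2)\ge\{\mathrm{pr}(\xi_1\in A_1)\,\mathrm{pr}(\xi_2\in A_2)\}^{1/(1-\rho)}.\tag{S1.4}$$

By passing to subsequences, we again consider two cases.

*Case 1: $N$ is constant.* Replace $\phi$ by $\{\phi(X,Y,Z)+1-\phi(Y,X,Z)\}/2$. The risk bound is preserved because $\mathcal P$ is closed under exchange, and now $\phi(X,Y,Z)+\phi(Y,X,Z)=1$.

Let $u$ be the average of $\phi(X,Y,Z)$ over all ordered selections without replacement, with $(X,Z)$ from the larger sample and $Y$ from the smaller. Reject on $A=\{u\ge1-\zeta\}$. By Markov's inequality, the power is at least $1-\zeta$.

Under a null distribution, take independent samples $X^\circ,Y^\circ,Z^\circ$ of sizes $Nm',Nm',m'$. Form the two-sample data sets $\xi_1=(X^\circ,Z^\circ;Y^\circ)$ and $\xi_2=(Y^\circ,Z^\circ;X^\circ)$. Resample them with a fixed $\rho<1$ such that $\rho^2(1+\eta)>1$. With probability tending to one, we can select $X,Y,Z$ of sizes $n,n,m$ from $X^\circ,Y^\circ,Z^\circ$ among positions retained in both copies.

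The selected positions are independent of $\xi_1'$, and $A$ is invariant under permutations within each sample. So, on the event that selection succeeds, $\{1-\phi(X,Y,Z)\}1_A(\xi_1')$ has expectation at most $\zeta$. The same holds for $\{1-\phi(Y,X,Z)\}1_A(\xi_2')$. The two factors in braces sum to one, whence
$$\mathrm{pr}(\xi_1'\in A,\ \xi_2'\in A)\le2\zeta+o(1).$$
By (S1.4), the level tends to zero uniformly over null distributions.

*Case 2: $N\to\infty$.* Train $\phi$ on $n$ observations from each sample. From the rest, form $L=\lfloor\eta N/2\rfloor$ disjoint pairs of batches of size $2m$, with one batch from each sample. For a batch, let $u$ be the average of the trained $\phi$ over its ordered subsamples of size $m$. A pair *succeeds* if its first batch lies in $A_1=\{u\ge1-\zeta\}$ and its second lies in $A_2=\{u\le\zeta\}$. Reject if at least half of the pairs succeed. Two applications of Markov's inequality show that the power is at least $1-4\zeta$.

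Under a null distribution, condition on the training data. Take $\xi_1=\xi_2$ to be one batch, and let $\rho=0.9$. With probability tending to one, at least $m$ positions are retained in both copies. Evaluating $\phi$ on $m$ of them gives, as in Case 1,
$$\mathrm{pr}(\xi_1'\in A_1,\ \xi_2'\in A_2)\le2\zeta+o(1).$$
By (S1.4), each pair succeeds with conditional probability at most a deterministic $\zeta'\to0$. The pairs are conditionally independent, so $\alpha\le(4\zeta')^{L/2}$ and $\alpha^{1/N}\to0$. ∎

## S2. Proofs of Supporting Lemmas

### Proof of Lemma 1

Part (i) is a covariance analogue of the all-or-nothing phenomenon of Reeves, Xu and Zadik (2019). Write $Z_i=(U_i,V_i)$, $w_i=a_i/\sqrt{2v}$ and $T=\sum_iw_iU_iV_i^T$. Then $\sum_iw_i^2=1$, and $\max_iw_i^2=o(1/\log k)$ whenever $v\asymp H$.

(i) Adding observations cannot decrease the divergence. We may therefore raise the energy to $v=(1+\delta)H$, for a fixed $\delta>0$, and show that the divergence is at most $\delta H+o(H)$. Given $\theta$, the divergence of $Z_i$ from $\Gamma$ is $\{1+o(1)\}a_i^2/2$. With $\mathcal I$ the mutual information between $\theta$ and the data,

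$$\mathrm{KL}(\mathbb Q\|\Gamma)=\{1+o(1)\}v-\mathcal I.\tag{S2.1}$$

We have $\mathbb E(T\mid\theta)=\sqrt{2v}\,(\theta+\Xi)$, where $\|\Xi\|_F\le\zeta:=C\max_i|a_i|$. In all but at most $\zeta t$ blocks, every entry of $\Xi$ is at most $\sqrt{\zeta/t}$ in absolute value. In such a block, the chosen entry of $T$ has mean $\{1+o(1)\}\sqrt{2(1+\delta)\log k}$, and the others have mean $o(\sqrt{\log k})$.

The products $U_{ij}V_{il}$ have variance $1+o(1)$ and bounded sub-exponential norm. Fix $z\in(1,\sqrt{1+\delta})$. Since $\max_i|w_i|\sqrt{\log k}\to0$, the Chernoff bound shows that an unchosen entry exceeds $z\sqrt{2\log k}$ with probability at most $k^{-z^2+o(1)}$. By Chebyshev's inequality, the chosen entry exceeds this value with probability $1-o(1)$.

Selecting the largest entry in each block therefore has error probability $o(1)$, averaged over blocks. The chosen cells are independent, so $\mathcal I$ is at least the sum of their separate mutual informations with the data. Fano's inequality gives $\mathcal I\ge\{1-o(1)\}t\log k$. Substituting in (S2.1) and letting $\delta\to0$ proves (i).

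(ii) Let $M_j$ be the largest entry of $T$ in block $j$. Keeping only the pattern that selects these entries,

$$\log\frac{d\mathbb Q}{d\Gamma}\ge-H+\sqrt{2v/t}\,\sum_{j=1}^tM_j-\{1+o(1)\}v.\tag{S2.2}$$

Under $\Gamma$, condition on all the $U_i$. Then $T$ is a centred normal array with
$$\mathrm{cov}(T_{jl},T_{j'l'})=1\{l=l'\}\sum_iw_i^2U_{ij}U_{ij'}.$$
By Bernstein's inequality, the covariance matrix of a given block is entrywise within $\zeta\le1$ of the identity, except with probability $2k^2\exp(-c\zeta^2/\max_iw_i^2)$. Choose $\zeta\to0$ so that this probability vanishes.

On the good event, the Sudakov–Fernique comparison with independent normal variables shows that $M_j$ has conditional mean at least $\{1-o(1)\}\sqrt{2\log k}$. Its conditional variance is at most $1+\zeta$, by the Gaussian Poincaré inequality. Off that event, bound $M_j$ below by one entry of $T$, which has second moment one, and use the Cauchy–Schwarz inequality. This gives
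$$\mathbb E\big(\sqrt{2\log k}-M_j\big)_+=o(\sqrt{\log k})$$
uniformly in $j$. By Markov's inequality, $\sum_jM_j\ge\{1-o_P(1)\}t\sqrt{2\log k}$. The right side of (S2.2) is therefore at least $-H+2\sqrt{vH}-v-o_P(H)$. ∎

### Proof of Lemma 2

First let $\ell=1$. By homogeneity and continuity, assume $F(\emptyset)=1$ and $F(\{1\})=x>0$. Put $\rho=q/(1-q)$ and $z=1-\rho+\rho x$. The conditional mean of $F(S)$ is $1$ if $T=\{1\}$ and is $z$ otherwise. By Hölder's inequality with exponents $1/q$ and $r$, it suffices to prove

$$\Phi(x):=q\log\{q+(1-q)z^{1/q}\}\ \le\ \Psi(x):=(1-q)\log(1-q+qx^{r}).$$

Both functions are strictly increasing and vanish at $x=1$. Differentiation gives

$$\frac q{\Phi'(x)}=qz^{-1/\rho}+1-2q+qx,\qquad \frac q{\Psi'(x)}=(1-q)x^{-\rho}+qx.$$

The first expression minus the second is $(1-q)\chi(x)$, where $\chi(x)=1-\rho+\rho z^{-1/\rho}-x^{-\rho}$. We have $\chi(1)=0$ and

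$$\chi'(x)=\rho\{x^{-(1+\rho)}-z^{-(1+\rho)/\rho}\}\ge0,$$

because $z\ge x^\rho$ by the arithmetic–geometric mean inequality. Thus $\Psi-\Phi$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. This proves the case $\ell=1$.

For general $\ell$, condition on the assignment of the last index and apply the inequality for $\ell-1$ indices. Then apply the one-index inequality to the two resulting conditional norms. ∎

### Proof of Lemma 3

Under a normal law, a quadratic polynomial satisfies $\|g\|_{L^r}\le(r-1)\|g\|_{L^2}$ for $r\ge2$ (Janson, 1997, Chapter 5). Hence
$$\bar Pg^4\le\tfrac{81}2\{(P_1g^2)^2+(P_2g^2)^2\}\le162\|g\|^4.$$
Hölder's inequality then gives $\|g\|/13\le\bar P|g|\le\|g\|$. The same moment bounds show that $|g|$ has sub-exponential norm at most $C\bar P|g|$ under each class.

Take a $1/10$-net of the unit sphere of $\mathcal Q_J$ in $L^1(\bar P)$, with at most $21^{s+1}$ elements. By Bernstein's inequality, with the stated probability every net point has $3/4\le|g|_*\le5/4$. On this event, the maximum of $|g|_*$ over the sphere is at most $(5/4)/(9/10)<1.4$. Its minimum is at least $3/4-0.14>1/2$. The claim follows by homogeneity. ∎

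### Proof of Lemma 4

Put $\sigma=\|f\|$, $z=f/\sigma$ and $u=d(P_1-P_2)/d\bar P=2\tanh(f/2)$. Since
$$e^{-b}\ge\bar P\,\mathrm{sech}(f/2)\ge1-\sigma^2/8,$$
we have $\sigma\ge\tau$. Define $\kappa=a^{-1}\bar P([h]u)$, whose integrand is nonnegative.

For $x\ge0$, we have $\min(x,\eta)\ge x(1-x^2/\eta^2)_+$ and $2\tanh(x/2)\ge x(1-x^2)_+$. Together with the monotonicity of $\tanh$ and $\bar Pz^4\le162$, these give

$$\kappa\ge a^{-1}\bar P\{[az]\cdot2\tanh(tz/2)\}\ge t\{1-162(a^2/\eta^2+t^2)\},\qquad 0\le t\le\sigma.$$

Recall that $a^2\le\tau^2\le8c_0\eta^3$. For small $c_0$, the choice $t=\tau$ gives $\kappa\ge(1-\eta)\tau$. The choice $t=\min(\sigma,1/30)$ gives $\kappa\ge t/2\ge\|u\|/120$, because $\|u\|\le\min(\sigma,2)$. Truncation is a contraction, so

$$(P_1-P_2)[g]\ge a\kappa-104\eta a\|u\|\ge(1-C\eta)a\kappa.\tag{S2.3}$$

Let $P'=qP_1+(1-q)P_2$. Its density with respect to $\bar P$ is $1+(q-\frac12)u\le2$. Hence $P'[h]^2\le a^2+\eta a\kappa$, and the Cauchy–Schwarz inequality gives

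$$P'[g]^2\le(1+C\eta)a^2+\eta a\kappa.\tag{S2.4}$$

Put $M=(2N+1)\lambda$. The observations outside and inside $S_2$ form independent Poisson processes with intensities $M(1-q)P_1$ and $MqP_2$. Therefore

$$\log\mathbb E_1W_g(S_2)^{-\gamma}=M(1-q)P_1\big\{(1+q[g])^{-\gamma}-1\big\}+MqP_2\big\{(1-(1-q)[g])^{-\gamma}-1\big\}.$$

For $|x|\le\eta$, Taylor's theorem gives $(1+x)^{-\gamma}\le1-\gamma x+(1+C\eta)\gamma(1+\gamma)x^2/2$. The last display is thus at most

$$-\gamma Mq(1-q)\Big\{(P_1-P_2)[g]-(1+C\eta)\frac{1+\gamma}2P'[g]^2\Big\}.$$

By (S2.3), (S2.4) and $\kappa\ge(1-\eta)\tau$, the expression in braces is at least

$$(1-C\eta)a\tau-(1+C\eta)\frac{(1+\gamma)a^2}2\ \ge\ (1-C'\eta)\frac{4b}{1+\gamma}$$

for a universal $C'$. Since $4bMq(1-q)=(1-2\eta)\Lambda$, the proof is complete. ∎
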